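# Fair Multi-Objective Optimization under Noise: Isolation, Smoothed Complexity, and Islands of Tractability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact MAX-MIN and LEXMAX-MIN constraint optimization with any number of additive valuation functions is studied in the smoothed setting, where weights in $[-1,1]$ are drawn independently from adversarial densities bounded by $\phi$. On every class of instances that leaves the weights unrestricted, LEXMAX-MIN is shown to be solvable in expected time polynomial in the input size and $\phi$ if, and only if, MAX-MIN is solvable in zero-error randomized pseudo-polynomial time. Weights may also be kept at zero, provided that every function uses a random weight in every solution.

The main tool is a bound of $(4n^2\phi)^d$, with all higher moments, on the expected number of Pareto optima for one arbitrary objective and $d$ independent random linear objectives with $n$ terms each. Finally, for recursively enumerable structural classes of bounded arity, smoothed tractability is shown to be equivalent to bounded treewidth of a graph linking variables and functions, unless CLIQUE has a zero-error randomized fixed-parameter algorithm.

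## 1 Introduction

When several agents evaluate the solutions of a constraint satisfaction problem (CSP), an egalitarian designer looks first at the agent who is worst off. A MAX-MIN solution makes the lowest value as high as possible. A LEXMAX-MIN solution, also called *leximin*, then does the same for the second lowest value, and so forth (see, e.g., [Dubois and Fortemps, 1999; Bouveret and Lemaître, 2009]).

Greco and Scarcello [2013] showed that two additive functions already make these problems NP-hard on acyclic instances. They recovered tractability by means of *guards*, which keep the functions apart. Their reduction for two functions relies on numbers specified to many digits, whereas valuations are usually measured or estimated. It is therefore natural to ask which fair optimization problems remain hard when the weights carry a little noise. This is the viewpoint of *smoothed analysis* [Spielman and Teng, 2004]. The obstacle is that leximin is discontinuous.

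**Example 1.1.** Suppose that two solutions give three agents the values $(0.500, 0.6, 0.6)$ and $(0.499, 0.9, 0.9)$. Leximin selects the first one. Raising $0.499$ by $0.002$ reverses the choice and changes the values of the other two agents by $0.3$. With exponentially many solutions and many agents, such a close decision can arise at every level, and each decision determines which solutions compete at the later levels. ◁

For one linear objective, Beier and Vöcking [2006] proved that polynomial smoothed complexity is equivalent to randomized pseudo-polynomial solvability. Their result also covers perturbed linear constraints with given thresholds. For a perturbed objective, Röglin and Teng [2009] strengthened the conclusion to expected polynomial time.

For several objectives, the established approach is to bound the Pareto set [Röglin and Teng, 2009; Moitra and O'Donnell, 2012; Brunsch and Röglin, 2015]. This needs the number of objectives to be constant, because the smoothed size of that set can be exponential in it [Brunsch *et al.*, 2014]. In fair division, smoothed utilities have been used to prove the existence of envy-free allocations [Bai *et al.*, 2022], and approximate solvers have been used to compute relaxations of leximin [Hartman *et al.*, 2023]. To the best of our knowledge, the smoothed complexity of exact leximin with unboundedly many agents has not been determined. We determine it for additive functions with independently perturbed weights. In particular,

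► We prove that, on any class with unrestricted weights, LEXMAX-MIN is solvable in smoothed expected polynomial time exactly when MAX-MIN has a zero-error pseudo-polynomial algorithm (Theorem 4.4). Unperturbed zeros are allowed if every function uses a random weight in every solution. The condition concerns MAX-MIN only. So, in contrast with the single-objective theory, the result covers classes where the problem being solved is *strongly* NP-hard.

► We provide two probabilistic results. The first is an isolation lemma for leximin when all weights are perturbed (Theorem 3.1). The second bounds the expected number of Pareto optima by $(4n^2\phi)^d$ (Theorem 3.3). For fixed $d$, the earlier bounds were $O(n^{2d}\phi^{d(d+1)/2})$ for general densities [Moitra and O'Donnell, 2012] and $O(n^{2d}\phi^d)$ for quasiconcave ones, with an exponent of order $d^3$ on $n$ if zeros are preserved [Brunsch and Röglin, 2015]. Our bound holds for all densities and preserves zeros.

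► We chart the structural frontier for recursively enumerable classes of bounded arity. Smoothed tractability holds precisely when the graph of interactions among variables and functions has bounded treewidth, unless CLIQUE has a zero-error fixed-parameter algorithm (Corollary 5.3). No guard is needed.

## 2 Formal Framework

**Fair Constraint Optimization.** We use the additive case of the framework of Greco and Scarcello [2013]. A CSP instance $(\Phi,\mathrm{DB})$ consists of a conjunction $\Phi$ of atoms and a database listing the allowed tuples over a finite set $\mathcal U$. Let $\mathit{Var}$ be the set of variables occurring in $\Phi$. A solution is a substitution $\theta:\mathit{Var}\to\mathcal U$ satisfying all atoms.

Each agent $a\in\{1,\dots,h\}$ has a function $\mathcal F_a$ with a non-empty domain $\mathrm{dom}(\mathcal F_a)\subseteq \mathit{Var}$, given by a table of weights:
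$$\mathcal F_a(\theta)=\sum_{X\in \mathrm{dom}(\mathcal F_a)} w_a(X,\theta(X)).$$
For a partial substitution, the sum runs over the assigned variables. Let $L(\theta)$ list the $h$ values in non-decreasing order. A MAX-MIN solution maximizes the first entry of $L(\theta)$. A LEXMAX-MIN solution maximizes $L(\theta)$ in the lexicographic order $\succ$.

**Perturbations.** A *skeleton* is a CSP instance together with the list of the domains, that is, an input without its weights. Its size $N$ includes one unit for each table entry $(a,X,u)$.

**Definition 2.1.** Let $\phi\ge1$. A *$\phi$-perturbation* of a skeleton selects a set $J$ of table entries. The weights $w_j$, $j\in J$, are independent random variables in $[-1,1]$, each with its own density bounded by $\phi$. All other weights are zero. The perturbation is *full* if $J$ contains all entries. It is *proper* if every solution uses, for every agent, at least one of that agent's entries in $J$. □

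Full perturbations are proper. The basic example is an adversarial table with uniform noise of width $1/\phi$ added to each entry.

Let $m=|J|\le N$, and let $J_a$ be the set of entries of $J$ belonging to agent $a$. We represent a solution by the set $x\subseteq J$ of the entries it uses, and we write $x_j\in\{0,1\}$ for membership. Let $S$ be the family of these sets. The *bundle* of $a$ in $x$ is $x[a]=x\cap J_a$. The value of a set $B\subseteq J$ is $w(B)=\sum_{j\in B}w_j$. A *subcube* is a subset of $\{0,1\}^J$ defined by conditions of the form $x_j=0$ or $x_j=1$.

With probability one, distinct subsets of $J$ have distinct values, and we assume this throughout. Under a proper perturbation, bundles of different agents are distinct, because they are disjoint and non-empty. Comparing sorted vectors then gives the following.

**Fact 2.2.** *Under a proper perturbation, let $x\ne y$ be in $S$. Then $L(x)\succ L(y)$ if, and only if, the bundle of least value among those occurring in exactly one of $x,y$ occurs in $y$. In particular, a non-empty $S$ has a unique optimum, denoted by $x^*$.*

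**Complexity Setting.** Algorithms may be randomized, but they must be correct with probability one. All running times are expected times. Real weights are read one binary digit at a time, and the densities are not given to the algorithm.

A problem is *smoothed polynomial* on a class of skeletons if one algorithm solves it in time $(N\phi)^{O(1)}$ under every proper $\phi$-perturbation of every skeleton in the class. It is *pseudo-polynomial* on the class if one algorithm solves it in time $(NW)^{O(1)}$ for all integer tables with entries in $[-W,W]$.

## 3 Perturbed Instances

### 3.1 Isolating the Fair Optimum

We first show that decisions as close as that of Example 1.1 are rare, at all levels simultaneously. For $x\ne y$, let $\Delta(x,y)$ be the set of agents whose bundles differ. The *margin* of the optimum is
$$\Gamma=\min_{y\in S\setminus\{x^*\}}\Big(\min_{a\in\Delta(x^*,y)}w(x^*[a])-\min_{a\in\Delta(x^*,y)}w(y[a])\Big).$$
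Common bundles cancel in a leximin comparison. Hence, $x^*$ remains the unique optimum when every weight is changed by less than $\Gamma/(2m)$.

The next proof combines the threshold argument of Mulmuley *et al.* [1987] with the idea of treating one agent at a time, as Beier and Vöcking [2006] do for constraints.

**Theorem 3.1.** *Under a full $\phi$-perturbation of a satisfiable skeleton, $\Pr[\Gamma<\varepsilon]\le m\phi\varepsilon$ for every $\varepsilon>0$.*

*Proof.* For $0\le i\le h$, let $C_i(x,y)$ be the inequality
$$\min_{a\in\Delta(x,y)}w(x[a])\ \ge\ \min_{a\in\Delta(x,y)}\big(w(y[a])+\varepsilon\cdot\mathbf 1[a\le i]\big).$$
By Fact 2.2, $C_0(x^*,y)$ holds for all $y\ne x^*$. If $\Gamma<\varepsilon$, then $C_h(x^*,y)$ fails for some $y$. Take the least $i$ such that $C_i(x^*,y)$ fails for some $y$. For this $y$ we have $i\in\Delta(x^*,y)$. All bundles of agent $i$ have the same cardinality, so some $j\in J_i$ lies in $y$ and not in $x^*$.

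Now fix $j\in J_i$ and all weights except $w_j$. The optimum $x^j$ among the solutions avoiding $j$ is thereby fixed. Let $P(\omega)$ be the statement that, for $w_j=\omega$, the inequality $C_{i-1}(x^j,y)$ holds for every $y\in S$ containing $j$. If $P$ holds at a point, then it holds at all smaller points.

In the situation of the first paragraph, $x^*=x^j$, the statement $P(w_j)$ is true, and $P(w_j+\varepsilon)$ is false. This confines $w_j$ to an interval of length $\varepsilon$, which has probability at most $\phi\varepsilon$. Summing over $j$ gives the result. □

Thus, logarithmically many digits of each weight determine the optimum with high probability. This is not enough for expected polynomial time. A pseudo-polynomial solver working at precision $\varepsilon$ may cost a large power of $1/\varepsilon$, so we must also bound the probability of *several* close decisions. The next result serves this purpose.

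### 3.2 Counting Undominated Solutions

**Definition 3.2.** Let $R$ be a finite linearly ordered set, and let $J_1,\dots,J_d$ be disjoint non-empty index sets of size at most $n$. Each $x\in R$ has a bit $x_j$ for each index $j$, and $u_a(x)=\sum_{j\in J_a}w_jx_j$. An element $x$ is *undominated* if no $y$ preceding $x$ satisfies $u_a(y)\ge u_a(x)$ for all $a$. □

The order represents an arbitrary additional objective, with ties broken in a fixed way. Every Pareto-optimal value vector is then attained by an undominated element. Different indices may carry the same bit. So the definition includes $d$ linear objectives over $n$ common binary variables, with any prescribed zero coefficients.

**Theorem 3.3.** *Let $\phi\ge1$, and let the weights be independent and lie in $[-1,1]$. Suppose that either*

*(i) all of them have densities bounded by $\phi$; or*

*(ii) all of them lie in $\delta\mathbb Z$, where $1/\delta$ is an integer, and take each value with probability at most $\phi\delta$.*

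*Then, for every integer $c\ge1$, the set $P$ of undominated elements satisfies*
$$\mathbb E\,|P|^c\le (2^{c+1}n^2\phi)^{cd}.$$

*Proof.* For a set $I$ of indices and $s\in[0,n]^d$, let $E(x,I,s)$ be the following event: for every $y$ that precedes $x$ and agrees with $x$ on $I$, there is an $a$ with $u_a(x)-u_a(y)>s_a$. This event grows with $I$, and it does not depend on the weights indexed by $I$. Moreover, $x\in P$ if and only if $E(x,\emptyset,0)$ holds.

Fix $x^1,\dots,x^c\in R$. For $\mathbf s=(s^1,\dots,s^c)$, put
$$f(I,\mathbf s)=\Pr\big[E(x^k,I,s^k)\text{ for all }k\big].$$
We claim that, whenever $s^k_a=0$,
$$f(I,\mathbf s)\le\phi\sum_{j\in J_a}\int_0^n f\big(I\cup\{j\},\,\mathbf s[s^k_a:=\sigma]\big)\,d\sigma. \tag{1}$$

To prove (1), write $x=x^k$ and condition on all weights outside $J_a$. Let $Y$ be the set of those $y$ that precede $x$, agree with $x$ on $I$, and satisfy $u_b(x)-u_b(y)\le s^k_b$ for all $b\ne a$. The set $Y$ is now fixed, and $E(x,I,s^k)$ says that $u_a(x)>u_a(y)$ for all $y\in Y$.

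For $j\in J_a$, let $O_j$ be the intersection of the events $E(x^\ell,I\cup\{j\},s^\ell)$ over $\ell\neq k$. It does not depend on $w_j$, and it contains the event on the left of (1). If $Y$ is empty, the term of any $j$ on the right of (1) equals $\phi n\Pr[O_j]\ge\Pr[O_j]$, and we are done. Otherwise, define
$$g_j=\min\big(\{n\}\cup\{u_a(x)-u_a(y): y\in Y,\ y_j=x_j\}\big),$$
$$g'_j=\min\{u_a(x)-u_a(y): y\in Y,\ y_j\ne x_j\},$$
with $\min\emptyset=\infty$.

Suppose that $E(x,I,s^k)$ holds, and take $y\in Y$ maximizing $u_a$. Then $0<u_a(x)-u_a(y)\le n$. So $y$ differs from $x$ at some $j\in J_a$, and $0<g'_j\le g_j$ for this $j$.

Given all weights except $w_j$, the number $g_j$ is fixed, and $g'_j$, if finite, is $\pm w_j$ plus a constant. Thus, $0<g'_j\le g_j$ has conditional probability at most
$$\phi\max(g_j,0)=\phi\int_0^n\mathbf 1[\sigma<g_j]\,d\sigma.$$
In case (ii), this uses $g_j\in\delta\mathbb Z$. Finally, $\sigma<g_j$ implies $E(x,I\cup\{j\},s^k[s^k_a:=\sigma])$. Multiplying by the indicator of $O_j$, taking expectations, and summing over $j$ proves (1).

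Start from $f(\emptyset,\mathbf 0)$ and apply (1) once for each of the $cd$ pairs $(k,a)$. Then sum over all tuples $x^1,\dots,x^c$. We obtain
$$\mathbb E\,|P|^c\le\phi^{cd}\sum_{(j_{k,a})}\mathbb E\Big[\Big(\sum_{x\in R}\mathrm{vol}\{s\in[0,n]^d:E(x,I,s)\}\Big)^{c}\Big]. \tag{2}$$
Here the outer sum ranges over the at most $n^{cd}$ choices of indices $j_{k,a}\in J_a$, and $I$ is the set of the chosen indices.

Fix the weights and $I$, and split $R$ into at most $2^{cd}$ classes according to the bits in $I$. If $E(x,I,s)$ holds and $t=u(x)-s$, then $x$ is the first element of its class whose vector $u$ is at least $t$ in every coordinate. Hence, distinct elements of one class give disjoint sets of points $t$.

The values of each $u_a$ lie in an interval of length $n$, so all these points lie in a box of volume $(2n)^d$. The inner sum in (2) is therefore at most $2^{cd}(2n)^d$, and the bound follows. □

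## 4 From MAX-MIN to LEXMAX-MIN

The main algorithm does not use the way in which $S$ is described. A *threshold solver* receives a description of $S$ of size $N\ge m$, a subcube $Q$, and integers $v_j$ $(j\in J)$ and $\tau_1,\dots,\tau_h$ in $[-W,W]$. It decides whether some $x\in S\cap Q$ satisfies $v(x[a])\ge\tau_a$ for all $a$.

With $m+1$ calls, one also finds the first such $x$ in the lexicographic order of bit strings. We call this the *canonical order*. It does not depend on the weights.

**Theorem 4.1.** *Consider any family of non-empty sets $S\subseteq\{0,1\}^J$, where $J$ is partitioned among any number of agents and all bundles are non-empty. Suppose that the family has a threshold solver running in time $O((NW)^\kappa)$, for a fixed integer $\kappa\ge 1$. Then, for independent weights in $[-1,1]$ with densities bounded by $\phi$, the LEXMAX-MIN optimum can be computed in expected time $(N\phi)^{O(1)}$, where the exponent depends only on $\kappa$.*

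### 4.1 A Sweeping Algorithm

Let $\mathrm{low}_t(x)$ be the set of the bundles of $x$ with value less than $t$. Call $x$ *correct below $t$* if $\mathrm{low}_t(x)=\mathrm{low}_t(x^*)$. We use two consequences of Fact 2.2.

- **(A)** If $\mathrm{low}_t(x)\subseteq\mathrm{low}_t(x^*)$, then $x$ is correct below $t$. Indeed, a strict inclusion would make $x$ better than $x^*$.
- **(B)** If $x$ is correct below $t$ and $y$ is better than $x$, then $y$ is correct below $t$. Otherwise, the same bundle would decide the comparisons of $y$ with $x$ and with $x^*$, so $y$ would be better than $x^*$.

The algorithm fixes the bundles of $x^*$ from the bottom up, as is usual for leximin. It resolves close decisions by excluding bundles, in the manner of Lawler [1972].

Set $r=2\kappa+7$ and $K=2^r$. The algorithm runs *rounds* with precision $\delta=1/2,1/4,\dots$ until a round ends without aborting. In a round, put $\eta=m\delta$ and $\hat w_j=\delta\lfloor w_j/\delta\rfloor$. Every bundle $B$ satisfies
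$$w(B)-\eta<\hat w(B)\le w(B).$$

For a multiple $t$ of $\eta$, call $y\in S$ *$t$-admissible* if all bundles in $\mathrm{low}_t(x^*)$ occur in $y$ and every other bundle $B$ of $y$ has $\hat w(B)\ge t$. Such a $y$ is correct below $t$. Let $y(t,Q)$ be the canonically first $t$-admissible solution in $Q$, if there is one.

Once $\mathrm{low}_t(x^*)$ is known, the solver computes $y(t,Q)$ from the integer weights $\hat w_j/\delta$. The known bundles are imposed through the subcube, and their agents receive the vacuous threshold $-m/\delta$. All other agents receive the threshold $t/\delta$.

A round starts from the canonically first $x\in S$. For $T=-m,\,-m+\eta,\dots,m$, it performs the following steps.

1. Choose the largest $t\in\{T-\eta,\dots,T-(h+1)\eta\}$ such that no bundle of $x$ has its value in $[t,t+\eta)$. It exists, since $x$ has $h$ bundles.
2. Call SEARCH$(\{0,1\}^J)$ at depth $0$, using $\mathrm{low}_t(x)$ as the set $\mathrm{low}_t(x^*)$.
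3. Replace $x$ by the best solution recorded in Step 2, according to the true weights.

The procedure SEARCH$(Q)$ returns at once if $y=y(t,Q)$ does not exist. Otherwise, it records $y$. Then, for every agent $a$ with $t\le w(y[a])<T+\eta$ and every $j\in J_a$, it calls
$$\text{SEARCH}\big(Q\cap\{z:z_j\ne y_j\}\big).$$
The round *aborts* as soon as a call of depth $K$ is requested.

**Lemma 4.2.** *At the beginning of the iteration for $T$, the solution $x$ is correct below $T$. A round that does not abort ends with $x=x^*$.*

*Proof.* The claim is trivial for $T=-m$. Assume it for $T$. Since $t+\eta\le T$, we have $\mathrm{low}_t(x)=\mathrm{low}_t(x^*)$, and $x^*$ has no value in $[t,t+\eta)$. So the bundles of $x^*$ outside $\mathrm{low}_t(x^*)$ have value at least $t+\eta$, and $x^*$ is $t$-admissible.

Consider a call with $x^*\in Q$, so that $y=y(t,Q)$ exists. If every bundle of $y$ with value in $[t,T+\eta)$ occurs in $x^*$, then $y$ is correct below $T+\eta$ by (A). Otherwise, one such bundle $y[a]$ differs from $x^*[a]$ at some $j\in J_a$, and the corresponding recursive call again contains $x^*$.

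If the round does not abort, this descent stops, so a solution correct below $T+\eta$ is recorded. By (B), the best recorded solution is correct below $T+\eta$ as well. After the last iteration, $x$ is correct below $m+\eta$, and hence equals $x^*$. □

### 4.2 Deep Searches Are Rare

An abort exhibits many distinct bundles of nearly equal value. As in [Röglin and Teng, 2009], we extract linearly independent ones among them. The key point is that these belong to a bounded number of agents. All remaining agents, together with the whole history of the sweep, can be absorbed into the linear order of Definition 3.2.

**Lemma 4.3.** *The round with precision $\delta$ aborts with probability at most $C(m\phi)^C\delta^{r-1}$, where $C$ depends only on $r$.*

*Proof.* **Extracting a witness.** An abort gives a chain of $K$ nested calls, each branching on a bundle of its own solution. These bundles are pairwise distinct, since a bundle is excluded from all calls below the branch made on it.

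A subspace of dimension $q$ contains at most $2^q$ vectors with entries in $\{0,1\}$, because some $q$ coordinates determine its elements. So $r$ of the bundles have linearly independent incidence vectors. Write them as $y^i[a_i]$, where $y^i=y(t,Q_i)$ and $1\le i\le r$. Since $T\le t+(h+1)\eta$, they satisfy
$$\hat w(y^i[a_i])\in[t,\ t+(h+2)\eta). \tag{3}$$

Let $A=\{a_1,\dots,a_r\}$. Choose a set $I\subseteq\bigcup_{a\in A}J_a$ of $r$ indices on which the $r$ incidence vectors form an invertible matrix $M$. Add to $Q_i$ the conditions that fix the bits in $I$ as in $y^i$. We still have $y^i=y(t,Q_i)$, and $Q_i$ is defined by at most $K+r$ conditions.

The data $(t,I,a_1,\dots,a_r,Q_1,\dots,Q_r)$ determine $M$. The number of possible data is at most
$$(2/\delta+h+1)\,m^r\,h^r\,(2m+1)^{(K+r)r}. \tag{4}$$
Fix such data, with $M$ invertible. We bound the probability of the event that all $y^i=y(t,Q_i)$ exist and satisfy (3).

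**Absorbing the other agents.** Condition on the weights of all agents outside $A$. Order $S$ by the following criteria, each breaking the ties of the previous one.

1. A solution $z$ comes earlier if the sorted vector of the numbers $\min(w(z[b]),t)$, for $b\notin A$, is lexicographically larger.
2. A solution $z$ comes earlier if every $b\notin A$ satisfies $w(z[b])<t$ or $\hat w(z[b])\ge t$.
3. The canonical order decides the remaining ties.

This order does not depend on the weights of the agents in $A$. Let $P_i$ be the set of undominated elements of $S\cap Q_i$ with respect to this order and to the objectives $\hat w(z[a])$, for $a\in A$.

We claim that, on our event, $y^i\in P_i$. First, no agent in $A$ owns a bundle in $\mathrm{low}_t(x^*)$. Indeed, all those bundles occur in each $y^\ell$, while $w(y^\ell[a_\ell])\ge t$ by (3). By admissibility, it follows that $\hat w(y^i[a])\ge t$ for all $a\in A$.

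Suppose that $z\in S\cap Q_i$ precedes $y^i$ and that $\hat w(z[a])\ge\hat w(y^i[a])$ for all $a\in A$. Then both solutions give true value at least $t$ to all agents in $A$.

If $\mathrm{low}_t(z)\ne\mathrm{low}_t(y^i)$, Criterion 1 decides in favor of $z$. So the least bundle on which these two sets differ belongs to $\mathrm{low}_t(y^i)=\mathrm{low}_t(x^*)$. By Fact 2.2, $z$ is better than $x^*$, which is impossible.

Hence, $z$ is correct below $t$ and Criterion 1 is a tie. The solution $y^i$ has the property in Criterion 2, so $z$ has it too. Thus, $z$ is $t$-admissible and canonically precedes $y^i=y(t,Q_i)$. This contradiction proves the claim.

**Using the remaining randomness.** All elements of $Q_i$ agree on $I$, so $P_i$ does not depend on the weights indexed by $I$. Condition on all other weights, and fix $(z^1,\dots,z^r)\in P_1\times\dots\times P_r$.

The vector $(\hat w(z^i[a_i]))_{i}$ lies in $(\delta\mathbb Z)^r$. It equals $M\hat w_I$ plus a constant, so it determines $\hat w_I$. The interval in (3) contains $(h+2)m$ multiples of $\delta$, and each value of $\hat w_I$ has probability at most $(\phi\delta)^r$. Hence, the tuple satisfies (3) with probability at most $((h+2)m\phi\delta)^r$.

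By Hölder's inequality and Theorem 3.3(ii), with $c=r$ and $d=|A|\le r$,
$$\mathbb E\prod_{i=1}^r|P_i|\le(2^{r+1}m^2\phi)^{r^2}.$$
Our event therefore has probability at most $((h+2)m\phi\delta)^r(2^{r+1}m^2\phi)^{r^2}$. Multiplying by (4) and using $h\le m$ completes the proof. □

*Proof of Theorem 4.1.* Correctness follows from Lemma 4.2. A round has $2/\delta+1$ iterations, each with at most $Km^K$ calls of SEARCH. The integers passed to the solver are $O(m^2/\delta)$. So, for any weights, a round costs $N^{O(1)}\delta^{-\kappa-1}$ expected steps, if each comparison involving true weights counts as one step.

Such a comparison is between the values of two bundles, or between the value of a bundle and one of $O(m/\delta)$ multiples of $\eta$. Identical bundles are recognized without reading digits. Let $\gamma$ be the least absolute difference over all other possible comparisons. A union bound gives
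$$\Pr[\gamma<2^{-b}]=O(4^m m\phi\,\delta^{-1}2^{-b}).$$
Each comparison reads $O(\log(2+m/\gamma))$ digits of each weight. Hence, the largest cost of a comparison has second moment polynomial in $m$, $\log\phi$, and $\log(1/\delta)$.

A round after the first is executed only if the preceding one aborts, and this event depends only on the weights. By the Cauchy–Schwarz inequality and Lemma 4.3, the round with $\delta=2^{-i}$ contributes at most
$$(N\phi)^{O(1)}\,i^{O(1)}\,\delta^{-\kappa-1}\,\delta^{(r-1)/2}=(N\phi)^{O(1)}\,i^{O(1)}\,4^{-i}$$
to the expected time. The sum over $i$ is $(N\phi)^{O(1)}$. □

### 4.3 The Characterization

**Theorem 4.4.** *For every class of skeletons, with additive functions, the following are equivalent:*

1. *LEXMAX-MIN is smoothed polynomial;*
2. *MAX-MIN is smoothed polynomial;*
3. *MAX-MIN is pseudo-polynomial;*
4. *MAX-MIN has a fully polynomial-time approximation scheme for non-negative rational weights.*

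*As in Section 2, perturbations are proper and zero-error randomization is allowed.*

*Proof.* (1)⇒(2) holds because LEXMAX-MIN solutions are MAX-MIN solutions.

(2)⇒(3) follows the argument of Beier and Vöcking [2006]. Given integer weights $v_j\in[-W,W]$, let $N'>N$ and $W'>W$ be the next powers of two. Put $w_j=(v_j+\xi_j/N')/W'$ for all entries, with independent uniform $\xi_j\in[0,1]$ whose digits are sampled on demand. This is a full $N'W'$-perturbation. Before the division by $W'$, each function value has increased by less than one. So a MAX-MIN solution for $w$ is one for $v$.

(3)⇒(1). We build a threshold solver. Give weight $v_j$ to each $j\in J$ and weight zero to the other entries. For each agent $a$, subtract $\tau_a$ from all entries of one variable in its table.

A subcube condition on $j=(a,X,u)$ forbids either the value $u$ for $X$ or all its other values. Subtract $(N+1)W+1$ from the forbidden entries in the table of $a$. The threshold query has a positive answer exactly when the resulting MAX-MIN value is non-negative.

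After checking that a solution exists, apply Theorem 4.1. One more call, with all bits fixed as in $x^*$, produces a substitution.

(3)⇒(4). If the optimum is zero, any solution will do. Otherwise, it lies in $[V,2V)$ for one of polynomially many powers of two $V$. For each candidate $V$, cap the weights at $2V$, round them down to multiples of $\varepsilon V/N$, and solve exactly. Return the best solution found. For the right $V$, capping does not lower the optimum and rounding loses at most $\varepsilon V$.

(4)⇒(3). Add $W$ to every entry. For each $a$, add a further $(N-|\mathrm{dom}(\mathcal F_a)|)W$ to all entries of one variable in its table. The weights become non-negative and every function increases by $NW$. The optimum is now an integer in $[0,2NW]$, so $\varepsilon=1/(2NW+1)$ yields an exact solution. □

**Example 4.5.** Given a graph, take a Boolean variable for each vertex, the clause $X\vee Y$ for each edge, and one function with domain $\{X\}$ for each variable. For arbitrary weights, MAX-MIN reduces to polynomially many 2-SAT instances. So LEXMAX-MIN is smoothed polynomial on these skeletons. Yet it is strongly NP-hard: with weight $1$ for *false* and $0$ for *true*, it asks for a minimum vertex cover.

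The same skeletons show that properness cannot be dropped from Theorem 4.4, unless NP = ZPP. Keep the weights for *true* at zero, and draw those for *false* uniformly from $[1/2,1]$. Every LEXMAX-MIN solution is still a minimum vertex cover. ◁

## 5 Islands of Tractability

The *pattern* of a skeleton consists of its constraint hypergraph and its list of domains. Its *interaction graph* has a vertex for each variable and for each function. Two variables are adjacent if they occur in a common atom, and a function is adjacent to the variables in its domain. A class of patterns stands for all skeletons having those patterns.

### 5.1 Bad News from Large Treewidth

We use the theorem that, for every planar graph $Z$, all graphs of sufficiently large treewidth contain $Z$ as a minor [Robertson and Seymour, 1986]. If $Z$ has maximum degree three, they then contain a subdivision of $Z$. Its application to CSPs follows Grohe [2007]. Forcing equalities through a conserved total is familiar from orientation problems [Szeider, 2011].

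**Theorem 5.1.** *Let $\mathcal C$ be a recursively enumerable class of patterns with bounded constraint arity, whose interaction graphs have unbounded treewidth. If MAX-MIN is smoothed polynomial on $\mathcal C$, then $k$-CLIQUE on $n$-vertex graphs has a zero-error algorithm with expected time $f(k)n^{O(1)}$, for a computable $f$.*

*Proof.* Draw $k\ge3$ pairwise crossing circles in the plane, with no three through a point. Replace each crossing by a short edge shared by the two circles, and subdivide all edges. The result is a planar graph of maximum degree three.

Enumerate $\mathcal C$ until an interaction graph containing a subdivision of this graph is found. That interaction graph has cycles $C_1,\dots,C_k$ such that any two share an edge and no vertex lies on more than two. Functions are never adjacent, so any two cycles share a variable. Orient each cycle.

Let the input graph have vertex set $\{1,\dots,n\}$. A value of a variable $X$ specifies a *label* $X_i\in\{1,\dots,n\}$ for each cycle $C_i$ through $X$. If there are two labels, they must be adjacent in the input graph. Variables on no cycle have a single dummy value.

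Each atom has its own relation. It allows the tuples of such values in which variables on a common cycle have the same label for that cycle. The relations have polynomial size because the arity is bounded.

Put $\rho_i=2kn+i$. For a function $\mathcal F$ on $C_i$, let $d_i(\mathcal F)$ be the $i$-th label of its predecessor on $C_i$ minus that of its successor. Define
$$\mathcal F=\sum_{i:\ \mathcal F\in C_i}\rho_i\,d_i(\mathcal F).$$
This function is additive, with integer weights that are $O(kn^2)$ in absolute value. Functions on no cycle are zero.

In any solution, the label differences telescope around each cycle, so the functions sum to zero. Hence, their minimum is non-negative exactly when all of them vanish.

A vanishing function has all its differences equal to zero. This is clear if it lies on one cycle. If it lies on two, then $2kn(d_i+d_\ell)+(i\,d_i+\ell\,d_\ell)=0$, where the second term has absolute value less than $2kn$. So $d_\ell=-d_i$ and $(i-\ell)d_i=0$.

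Thus, in a solution with non-negative minimum, each cycle carries a single label, and these labels form a clique. Conversely, a clique gives such a solution. By Theorem 4.4, MAX-MIN is pseudo-polynomial on $\mathcal C$, and the result follows. □

### 5.2 Bounded Treewidth

For bounded treewidth, Theorem 3.3 gives an explicit exponent and makes properness unnecessary. In particular, the next result applies to allocation problems where an agent may receive nothing. The algorithm keeps undominated partial solutions, as in [Nemhauser and Ullmann, 1969].

**Theorem 5.2.** *If the interaction graph has treewidth at most $k$, where $k\ge1$, then LEXMAX-MIN can be solved in expected time $(N\phi)^{O(k)}$ under every $\phi$-perturbation, proper or not.*

*Proof.* In time $N^{O(k)}$, compute a tree decomposition of width at most $k$ [Arnborg *et al.*, 1987]. Make it rooted and binary, with $O(N)$ nodes and an empty root bag.

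For a node $p$, let $V_p$ be the set of variables in the bags of its subtree. A function is *open* at $p$ if it is in the bag of $p$. It is *closed* at $p$ if it occurs in the subtree but not in that bag. The domain of a closed function is contained in $V_p$.

For each substitution $\beta$ of the variables in the bag, consider its extensions to $V_p$ that satisfy all atoms over $V_p$. Order them by the sorted vector of the closed functions, better vectors first. Break ties lexicographically, using fixed orders on $\mathit{Var}$ and $\mathcal U$. Let $P(p,\beta)$ be the set of undominated extensions, where the objectives are the open functions. At the root, this set consists of a LEXMAX-MIN solution, if a solution exists.

We claim that the restriction of any $\theta\in P(p,\beta)$ to $V_q$, for a child $q$, lies in the corresponding set $P(q,\beta')$. Otherwise, replace the restriction by an earlier extension of $\beta'$ that dominates it. Only variables of $V_q$ outside the bag of $q$ change, and all their neighbors occur in the subtree of $q$. Therefore:

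- all atoms remain satisfied;
- the functions open at $q$ do not decrease;
- the sorted vector of the functions closed at $q$ does not worsen;
- all other functions are unchanged.

The leximin order is monotone, and strict comparisons are preserved when the same values are inserted into both vectors. So the sorted vector at $p$ does not worsen, and it stays equal only if the one at $q$ does. In that case, the lexicographic tie-break favors the replacement at $p$, as it did at $q$. The new substitution thus precedes and dominates $\theta$, a contradiction.

Hence, $P(p,\beta)$ is obtained by combining $\beta$ with compatible members of the children's sets, checking the atoms, and deleting candidates dominated by earlier candidates. Exactly $P(p,\beta)$ remains, since every dominated extension is dominated by an undominated one. If $Z$ is the total size of all $N^{O(k)}$ sets, this takes $N^{O(k)}(1+Z)^4$ steps and comparisons.

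The order at $p$ depends only on the weights of closed functions. Condition on them, and omit any open function without random weights, since it is zero. At most $k+1$ objectives remain. Theorem 3.3 with $c=8$ then gives $\mathbb E\,Z^8\le(N\phi)^{O(k)}$. The cost of reading digits is absorbed by the Cauchy–Schwarz inequality, as in the proof of Theorem 4.1. □

**Corollary 5.3.** *Assume that CLIQUE has no zero-error randomized fixed-parameter algorithm. On a recursively enumerable class of patterns with bounded constraint arity, (LEX)MAX-MIN with additive functions is smoothed polynomial if, and only if, the interaction graphs have bounded treewidth.*

## 6 Conclusion

For additive functions under proper independent perturbations, exact leximin optimization is tractable precisely when MAX-MIN is pseudo-polynomial, whatever the number of agents. Table 1 lists some consequences.

| Class | Worst case | Smoothed |
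|---|---|---|
| Acyclic, a fixed number $h\ge2$ of functions | weakly NP-hard | polynomial [4.4] |
| Interaction graph of fixed treewidth $k\ge2$ | NP-hard | $(N\phi)^{O(k)}$ [5.2] |
| Skeletons of Example 4.5 | strongly NP-hard | polynomial [4.4] |
| Acyclic, any number of functions on at most two variables | strongly NP-hard | not polynomial unless NP = ZPP [4.4] |

Table 1: Additive LEXMAX-MIN. The first, second, and fourth rows use Theorems 3.3–3.5 of Greco and Scarcello [2013]. Their PARTITION instances have interaction graphs of treewidth two.

The proofs rely on the noise of different agents being independent, so they do not cover agents who share one perturbed valuation. Two questions remain open here: whether the exponent in Theorem 4.1 can be made linear in that of the solver, and where the structural frontier lies for unbounded arity.

## References

[Arnborg *et al.*, 1987] S. Arnborg, D. G. Corneil, and A. Proskurowski. Complexity of finding embeddings in a $k$-tree. *SIAM Journal on Algebraic and Discrete Methods*, 8(2), 1987.

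[Bai *et al.*, 2022] Y. Bai, U. Feige, P. Gölz, and A. D. Procaccia. Fair allocations for smoothed utilities. In *Proc. of EC*, 2022.

[Beier and Vöcking, 2006] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4), 2006.

[Bouveret and Lemaître, 2009] S. Bouveret and M. Lemaître. Computing leximin-optimal solutions in constraint networks. *Artificial Intelligence*, 173(2), 2009.

[Brunsch and Röglin, 2015] T. Brunsch and H. Röglin. Improved smoothed analysis of multiobjective optimization. *Journal of the ACM*, 62(1), 2015.

[Brunsch *et al.*, 2014] T. Brunsch, N. Goyal, L. Rademacher, and H. Röglin. Lower bounds for the average and smoothed number of Pareto-optima. *Theory of Computing*, 10, 2014.

[Dubois and Fortemps, 1999] D. Dubois and P. Fortemps. Computing improved optimal solutions to max-min flexible constraint satisfaction problems. *European Journal of Operational Research*, 118(1), 1999.

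[Greco and Scarcello, 2013] G. Greco and F. Scarcello. Constraint satisfaction and fair multi-objective optimization problems: Foundations, complexity, and islands of tractability. In *Proc. of IJCAI*, 2013.

[Grohe, 2007] M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *Journal of the ACM*, 54(1), 2007.

[Hartman *et al.*, 2023] E. Hartman, A. Hassidim, Y. Aumann, and E. Segal-Halevi. Leximin approximation: From single-objective to multi-objective. In *Proc. of ECAI*, 2023.

[Lawler, 1972] E. L. Lawler. A procedure for computing the $K$ best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science*, 18(7), 1972.

[Moitra and O'Donnell, 2012] A. Moitra and R. O'Donnell. Pareto optimal solutions for smoothed analysts. *SIAM Journal on Computing*, 41(5), 2012.

[Mulmuley *et al.*, 1987] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7(1), 1987.

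[Nemhauser and Ullmann, 1969] G. L. Nemhauser and Z. Ullmann. Discrete dynamic programming and capital allocation. *Management Science*, 15(9), 1969.

[Robertson and Seymour, 1986] N. Robertson and P. D. Seymour. Graph minors. V. Excluding a planar graph. *Journal of Combinatorial Theory, Series B*, 41(1), 1986.

[Röglin and Teng, 2009] H. Röglin and S.-H. Teng. Smoothed analysis of multiobjective optimization. In *Proc. of FOCS*, 2009.

[Spielman and Teng, 2004] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3), 2004.

[Szeider, 2011] S. Szeider. Not so easy problems for tree decomposable graphs. arXiv:1107.1177, 2011.
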